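# Variance-based Pricing: Optimal Profit Guarantees and Sharp Limits on Efficient Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider's cost per unit often depends on how variable his users' demand is. Dierks and Seuken (2020) gave conditions under which a duopolist who charges for variance can guarantee himself a gain against a constant-price rival. They also characterized the equilibria in which both providers use linear prices. We strengthen both results, for types with a positive density and unit costs that increase continuously in the average type.

First, we determine the optimal guarantee over all bounded price functions. For linear prices, we remove a factor-two restriction on costs and prove a lower bound on the gain that is tight in the worst case.

Second, we analyze linear pricing by any number of providers, where indifferent users may be split arbitrarily. With at most three providers, every pure equilibrium maximizes social welfare. With at most four providers and smooth convex costs, a welfare-maximizing pure equilibrium exists. Both numbers are sharp, and five providers may have no pure equilibrium at all. For smooth convex costs, two linear tariffs per provider restore an efficient equilibrium for every number of providers.

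## 1 Introduction

Providers of electricity, bandwidth and cloud computing hold spare capacity to absorb swings in demand. Two users with the same average consumption can therefore differ greatly in what they cost to serve. A provider who charges for this difference attracts the steady users and leaves the erratic ones to his rivals. His prices thus determine his rivals' costs as well as his own.

**Variance-based Pricing under Competition.** Dierks and Seuken [2020], henceforth DS, introduced a duopoly model of this effect. Their Theorems 2 and 3 show that a linear price can beat the constant-price equilibrium profit against every individually rational constant response. This holds in two cases:

- the innovator serves the whole market more cheaply than his rival; or
- his unit cost for some group of low types is below the rival's whole-market unit cost, but above half of his own.

When both providers use linear prices, their Theorem 5 characterizes equilibria by a continuum of inequalities. Their Proposition 5 shows that equilibrium welfare is at least that under constant prices. These results do not say how much can be guaranteed, whether an equilibrium exists, or what happens with more providers. We know of no later work that answers these questions.

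**Overview of our Results.** We assume a positive type density and unit costs that are continuous and strictly increasing in the average type. Equilibria are pure, and indifferent users may be split arbitrarily.

Against a constant-price rival, we give a formula for the supremum of the guarantees of all bounded price functions (Theorem 1). For linear prices, we drop the factor-two condition and bound the gain in terms of the mean absolute deviation of the types (Theorem 2). This bound is tight in the worst case, and nonlinear prices can be better by an unbounded factor.

When all $n$ providers use linear prices, Theorems 3–7 give the following picture.

| | $n=2,3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|
| Every equilibrium is efficient | always | can fail | can fail |
| An efficient equilibrium exists (smooth convex costs) | always | always | can fail |

For $n=5$, even inefficient equilibria can fail to exist. For duopolies with smooth convex costs, we list all equilibria. If the costs are strictly convex, we also determine exactly when an equilibrium exists under the narrower tie-breaking rule of DS.

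Several ingredients come from other settings. The price function in Theorem 1 adapts the informed bidder's strategy of Engelbrecht-Wiggans et al. [1983]. If every item or customer can be priced separately, the link between pure equilibria and competitive or efficient outcomes is well known [Lederer and Hurter, 1986; Bikhchandani, 1999; Hassidim et al., 2011; Burguet and Sákovics, 2017]. We determine how far it survives when each provider controls only a line. Our existence proof starts from a duality like that of Dworczak and Martini [2019]. The obstruction in Corollary 1 resembles bi-pooling in information design [Kleiner et al., 2021; Arieli et al., 2023].

## 2 Preliminaries

### 2.1 Formal Model

Users have types $t\in[0,T]$, with cdf $F$, an almost everywhere positive density, and mean $\mu$. We call the intervals $[0,s]$ and $[s,T]$ *tails* and denote their mean types by $L(s)$ and $H(s)$. With $L(0)=0$ and $H(T)=T$, both functions are continuous and strictly increasing.

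There are $n\ge2$ providers. Provider $i$ posts a price function $\rho_i$. Unless stated otherwise it is *linear*, i.e., $\rho_i(t)=a_i+b_it$ with $a_i,b_i\in\mathbb R$. As in DS, he is *conservative* if he is restricted to $b_i=0$ and *innovative* otherwise. We write $p=\min_j\rho_j$ for the market price and $p_{-i}=\min_{j\ne i}\rho_j$.

A *user profile* $\sigma$ consists of measurable *share functions* $\sigma_i:[0,T]\to[0,1]$ that sum to one. It is *utility-maximizing* if $\sigma_i(t)>0$ implies $\rho_i(t)=p(t)$. We ignore null sets of users.

Provider $i$ is *active* if $m_i=\int\sigma_i\,dF>0$. In that case $x_i$ denotes his users' mean type. His cost and profit are
$$C_i(\sigma_i)=m_i\,g_i(x_i),\qquad \pi_i=\int\rho_i\sigma_i\,dF-C_i(\sigma_i),$$
where $g_i$ is continuous and strictly increasing on $[0,T]$. An inactive provider has cost zero. Social welfare is $-\sum_iC_i(\sigma_i)$, and a profile that maximizes it over all user profiles is *efficient*.

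Costs are *smooth convex* if every $g_i$ is convex and continuously differentiable. For an active provider we then define the tangent
$$\tau_i(t)=g_i(x_i)+g_i'(x_i)(t-x_i).$$
This is his marginal cost for type $t$: changing $\sigma_i$ by $\delta$ changes $C_i$ by $\int\tau_i\delta\,dF+o(\int|\delta|\,dF)$. We also use that every line $\lambda\le g_i$ satisfies
$$C_i(\hat\sigma_i)\ge\int\lambda\,\hat\sigma_i\,dF\quad\text{for all share functions }\hat\sigma_i.\tag{1}$$

**Lemma 1.** *Among share functions of mass $m>0$, the lower tail has the uniquely smallest mean and the upper tail the uniquely largest. For every share function of mass $m$, some tail has the same mean and mass at least $m$.*

*Proof.* If $\sigma_i$ has mass $F(s)$, then $\int t(\sigma_i-1_{[0,s]})\,dF=\int(t-s)(\sigma_i-1_{[0,s]})\,dF$. The last integrand is nonnegative and vanishes only if $\sigma_i=1_{[0,s]}$. If the mean $x$ is at most $\mu$, then $L(s)\le x\le L(T)$, so $x=L(s')$ for some $s'\ge s$. Upper tails are symmetric. ∎

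### 2.2 Equilibrium Concept

We keep the terminology of DS.

**Definition 1.** A tuple $(\rho_1,\dots,\rho_n,\sigma)$ is a *Bayes-Nash equilibrium (BNE)* if $\sigma$ is utility-maximizing and no provider can earn more by choosing a linear price (possibly his current one) together with a user profile that is utility-maximizing for the resulting prices.

Tie-breaking is thus part of the equilibrium, as in Simon and Zame [1990]. For $n=2$, DS admit only *cutoff* profiles, in which each provider serves a possibly empty tail.

Their equilibria are exactly our BNEs with a cutoff profile. To see this, note that a deviator never receives more from a user than the rival's price. By Lemma 1, his profit is therefore at most the best profit from a tail at the rival's price. He can approach this profit without ties by slightly rotating the rival's line about the cutoff. Both definitions thus give the same supremum of deviation profits.

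## 3 Profit Analysis with One Innovative Provider

Let $n=2$, let provider 2 be conservative, and put $\Delta=g_2(\mu)-g_1(\mu)$. If both providers are conservative and tied users all choose the same provider, then provider 1's highest equilibrium profit is $\Delta^+=\max(\Delta,0)$ [DS, Proposition 1].

An *individually rational response* to $\rho_1$ is a constant price $r$ together with a utility-maximizing profile for which $\pi_2\ge0$. The *guarantee* $G(\rho_1)$ is the infimum of $\pi_1$ over these responses. Define
$$h(s)=g_2(H(s)),\qquad \Phi(s)=\int_0^sh\,dF-F(s)\,g_1(L(s)).$$
Here $h(s)$ is provider 2's unit cost when he serves the types above $s$.

### 3.1 Arbitrary Prices

**Theorem 1.** *The supremum of $G(\rho_1)$ over all bounded measurable $\rho_1$ is*
$$V=\max_{0\le s\le T}\Phi(s).$$
*It is approached by strictly increasing price functions.*

*Proof.* For the lower bound, fix $s$ and $\epsilon>0$. Let $\rho_1=h-\epsilon$ on $[0,s]$ and $\rho_1=h+K$ on $(s,T]$, with $K>0$. This function is strictly increasing, so every response $r$ leaves provider 1 a tail $[0,u]$. If $u<s$, then $r\le h(u)-\epsilon$ and provider 2 makes a loss. Individual rationality thus gives $u\ge s$, and
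$$\pi_1\ge\Phi(u)-\epsilon+K\,(F(u)-F(s)).$$
Since $\Phi$ is continuous and $F$ is strictly increasing, for large $K$ this is at least $\Phi(s)-2\epsilon$ for all $u\ge s$.

For the upper bound, fix $\rho_1$. Let $Y=\rho_1(t)$ be the price quoted to a random user, and let $Q(u)=\inf\{r:\Pr(Y\le r)\ge u\}$. Call $r$ *tie-free* if $\Pr(Y=r)=0$. All but countably many $r$ are tie-free.

Let $R$ be the set of tie-free individually rational prices. It contains all sufficiently large numbers and no sufficiently small ones, so $r_0=\inf R$ is finite. Define $s_0$ by $F(s_0)=\Pr(Y\le r_0)$.

Take $0<s\le s_0$ and a tie-free $r<Q(F(s))$. Then $r<r_0$, so provider 2 makes a loss on $\{Y>r\}$. This set has mass greater than $1-F(s)$, so its mean is at most $H(s)$ by Lemma 1. Hence $r<h(s)$. Letting $r$ increase gives $Q(F(s))\le h(s)$.

Provider 1's revenue from $\{Y\le r_0\}$ is therefore
$$\int_0^{F(s_0)}Q(u)\,du\le\int_0^{s_0}h\,dF.$$
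By Lemma 1, his cost for this set is at least $F(s_0)g_1(L(s_0))$. As $r\in R$ tends to $r_0$, his profit tends to his profit from this set. Thus $G(\rho_1)\le\Phi(s_0)$. ∎

Neither half of the proof depends on how ties are broken.

### 3.2 Linear Prices

Let $V_{\rm lin}$ be the supremum of $G$ over lines with positive slope. Other lines guarantee at most $\Delta^+$, because the response $r=g_2(\mu)$ leaves provider 1 an upper tail at prices no higher than $g_2(\mu)$.

Let $d=\mathbb E(t-\mu)^+=\frac12\mathbb E|t-\mu|>0$. Let $\check h$ be the greatest convex minorant of $h$ on $[0,T]$, and let $\check g$ be that of $g_2$ on $[\mu,T]$. If $g_2$ is convex, then $\check g=g_2$.

**Theorem 2.**

1. *In every market, $V_{\rm lin}\ge\check h(\mu)-g_1(\mu)\ge\check g(\mu+d)-g_1(\mu)>\Delta$.*
2. *If $g_1(0)<g_2(\mu)$, then $V_{\rm lin}>\Delta^+$. Moreover, some line with a positive guarantee avoids a loss against every constant price.*

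*Proof.* (1) The function $e(s)=\mathbb E\max(t,s)$ is convex, takes values in $[\mu,T]$, and has $e(\mu)=\mu+d$. Also,
$$e(s)=F(s)s+(1-F(s))H(s)\le H(s).$$
The function $\check g$ attains its minimum at $\mu$, so it is nondecreasing. Hence $\check g\circ e$ is a convex minorant of $h$, and $\check h(\mu)\ge\check g(\mu+d)$.

The line through $(\mu+d/2,\,g_2(\mu))$ and $(T,\,g_2(\mu+d/2))$ lies below $g_2$ on $[\mu,T]$. This gives $\check g(\mu+d)>g_2(\mu)$.

Now let $\ell$ be a supporting line of $\check h$ at $\mu$. Its slope is positive, since $\ell(0)\le h(0)=g_2(\mu)<\ell(\mu)$. Let $\rho_1=\ell-\epsilon$. Provider 2 can win $[u,T]$ with $u<T$ only at a price $r\le\rho_1(u)<h(u)$, which means a loss. So provider 1 keeps all users and earns $\check h(\mu)-g_1(\mu)-\epsilon$.

(2) Choose $a$ with $g_1(0)<a<g_2(\mu)$. By continuity, there are $b,\eta>0$ with $\rho_1(t)=a+bt\ge g_1(t)+\eta$ on $[0,T]$. Then $\pi_1\ge\eta m_1$ against every response. An individually rational provider 2 who has users charges at least $g_2(\mu)$. Hence
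$$G(\rho_1)\ge\eta\,F\big(\min\{T,(g_2(\mu)-a)/b\}\big)>0.$$
Together with part 1, this gives $V_{\rm lin}>\Delta^+$. ∎

The hypotheses of Theorem 2 and of Theorem 3 in DS each imply $g_1(0)<g_2(\mu)$, so part 2 covers both results. Next, we show that neither the bound nor the cost threshold can be raised in general.

**Proposition 1.**

1. *Let $T=1$, $g_1(x)=g_2(x)=x$ and $q\in(0,1)$. There is a sequence of distributions along which $d$ and $V_{\rm lin}$ both tend to $q(1-q)$, while $\liminf V\ge q\ln(1/q)$. Thus the bound $V_{\rm lin}\ge d$ is tight, and $V/V_{\rm lin}$ is unbounded.*
2. *Fix costs and $\mu$ with $g_1(0)>g_2(\mu)$. Then $V=0$ for every $F$ with mean $\mu$ that is sufficiently concentrated around $\mu$.*

*Proof.* (1) Let $F(t)=(1-q)t^\alpha+qt^{1/\alpha}$ and $\alpha\to0$. The limit puts mass $1-q$ on $0$ and mass $q$ on $1$, so $\mu\to q$ and $d\to q(1-q)$. By bounded convergence,
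$$\Phi(1)=\int_0^1H(F^{-1}(u))\,du-\mu\ \to\ \int_0^1\min\Big\{1,\frac q{1-u}\Big\}du-q=q\ln\frac1q.$$

Consider an increasing line $\rho_1$. If $\rho_1(0)\ge\mu$, provider 2 can take all users without loss, so $G(\rho_1)\le0$. Otherwise, let $s$ be the first type with $\rho_1(s)=H(s)$, or $s=1$ if there is none. The response $r=\rho_1(s)$ is individually rational, and $\rho_1(t)\le\mu+(1-\mu)t/s$ on $[0,s]$. With $M=\int_0^st\,dF$, we get
$$G(\rho_1)\le\mu\Big(F(s)-\frac Ms\Big)+(1-s)\frac Ms.$$
Here $F(s)-M/s\le\int_0^s(1-t)\,dF\le1-\mu$. Further, $M/s\le\alpha+s^{1/\alpha}$ and $(1-s)s^{1/\alpha}\le\alpha$. Therefore $d\le V_{\rm lin}\le\mu(1-\mu)+2\alpha$.

(2) Since $h$ is increasing, $\Phi(s)\le F(s)\big(\int h\,dF-g_1(0)\big)$. As $F$ concentrates at $\mu$, we have $H(F^{-1}(u))\to\mu$ for each $u<1$. Hence $\int h\,dF\to g_2(\mu)<g_1(0)$, and eventually $\max\Phi=\Phi(0)=0$. ∎

## 4 Equilibrium Analysis with Innovative Providers

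Now all $n$ providers are innovative. The market price $p$ is concave and piecewise linear, and we call its maximal intervals of linearity *pieces*. An active provider's line agrees with $p$ exactly on one piece, which we call his piece. The *chord* of a function over $[u,v]$ is the line that agrees with it at $u$ and $v$.

**Lemma 2.**

(a) *For $u<v$, provider $i$ can win exactly $[u,v]$ by posting the chord of $p_{-i}$ over $[u,v]$. On $[u,v]$, this price is at least the chord of $p$.*

(b) *In a BNE, at least two providers quote $p(0)$ to type $0$, and at least two quote $p(T)$ to type $T$.*

(c) *In a BNE with smooth convex costs, every active provider $i$ satisfies, almost everywhere on his piece,*
$$\sigma_i(t)>0\Rightarrow p(t)\ge\tau_i(t),\qquad\sigma_i(t)<1\Rightarrow p(t)\le\tau_i(t).$$

*Proof.* (a) By concavity, the chord is at most $p_{-i}$ on $[u,v]$ and at least $p_{-i}$ elsewhere. The comparison follows from $p_{-i}\ge p$.

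(b) Suppose only $i$ quotes $p(0)$. Then he alone serves the first piece $[0,v]$. The chord of $p_{-i}$ over $[0,v]$ keeps these users and is strictly higher on $[0,v)$, a contradiction. The other end is symmetric.

(c) If a rival posts the same line, provider $i$ may choose any shares on his piece, and both implications are first-order conditions. Otherwise he serves his whole piece, so the second implication is void. By (a), he can drop a short interval at either end without lowering his price on the rest. Hence $p\ge\tau_i$ at both ends of the piece, and thus between them. ∎

### 4.1 Two or Three Providers

Call a pair $(p,\sigma)$ *competitive* if $p$ is linear and each $\sigma_i$ maximizes $\int p\,\hat\sigma_i\,dF-C_i(\hat\sigma_i)$ over all share functions $\hat\sigma_i$.

**Theorem 3.** *Let $n\le3$. In every BNE, $(p,\sigma)$ is competitive. Conversely, if $(p,\sigma)$ is competitive, then $(p,\dots,p,\sigma)$ is a BNE.*

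*Proof.* By Lemma 2(b) and $n\le3$, some line $\rho_j$ agrees with $p$ at both $0$ and $T$. Concavity gives $p\ge\rho_j$, so $p=\rho_j$ is linear.

By Lemma 2(a), every provider can win any tail at prices at least $p$. He can also earn zero by pricing himself out. At price $p$, a share function with mass $m$ and mean $x$ earns $m(p(x)-g_i(x))$. If this is positive, Lemma 1 gives a tail that earns at least as much. So no share function beats $\sigma_i$.

The converse holds because a deviator receives at most $p$ from each of his users. ∎

For smooth convex costs, this yields an explicit list of all duopoly equilibria.

**Theorem 4.** *Let $n=2$ and let costs be smooth convex. A tuple is a BNE if and only if $\rho_1=\rho_2=p$ and, for some labeling $\{i,j\}=\{1,2\}$, one of the following holds.*

- **(A)** *Provider $i$ serves everybody, and $\tau_i\le p\le g_j$ on $[0,T]$.*
- **(B)** *Provider $i$ serves $[0,s]$ and $j$ serves $[s,T]$, where $0<s<T$, $\tau_i(s)=\tau_j(s)$ and $\tau_i'>\tau_j'$. The price $p$ is a convex combination of $\tau_i$ and $\tau_j$.*
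- **(C)** *Both providers are active and $p=\tau_i=\tau_j$.*

*Proof.* Lemma 2(b) forces $\rho_1=\rho_2$. At a common price $p$, inactivity is optimal for $j$ exactly if $p\le g_j$. For an active provider, the conditions of Lemma 2(c) on $[0,T]$ are necessary. They are also sufficient: under them he earns $\int(p-\tau_i)^+dF$, and by (1) no share function earns more.

With one active provider, these conditions are (A). With two, they say that $\tau_i\le p\le\tau_j$ on the users of $i$ and $\tau_j\le p\le\tau_i$ on the users of $j$. If the tangents coincide, this is (C). Otherwise it says that they cross at an interior type, that each provider serves the side where his tangent is lower, and that $p$ lies between them. This is (B). ∎

### 4.2 Existence with up to Four Providers

With four providers, the market price may have a kink. The construction below ensures that every line in it is offered twice, so that nobody can raise his price.

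**Theorem 5.** *Let costs be smooth convex. Then an efficient profile exists, and every efficient profile $\sigma$ has the following properties.*

1. *If $n\le4$, it is the user profile of a BNE.*
2. *For every $n$, it is utility-maximizing for prices that are each the minimum of at most two lines, and from which no provider can profitably deviate to any bounded measurable price function.*

*Proof.* **Step 1: supporting lines.** The attainable vectors $(\int\sigma_i\,dF,\int t\sigma_i\,dF)_{i\le n}$ form a compact convex set, by weak-* compactness of the set of profiles. Costs are continuous in this vector, so an efficient $\sigma$ exists.

Let $\Lambda_i$ be the convex hull of the tangents of $g_i$. It is compact, and $C_i(\hat\sigma_i)=\max_{\lambda\in\Lambda_i}\int\lambda\hat\sigma_i\,dF$. The minimax theorem for bilinear functions on compact convex sets gives lines $\lambda_i\le g_i$ with
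$$\sum_iC_i(\sigma_i)=\min_{\hat\sigma}\sum_i\int\lambda_i\hat\sigma_i\,dF=\int P\,dF,\qquad P=\min_i\lambda_i.$$
By (1), it follows that $C_i(\sigma_i)=\int\lambda_i\sigma_i\,dF$ and that $\lambda_i=P$ on the users of $i$.

If some $\lambda_i$ does not touch $P$ on $[0,T]$, then $i$ is inactive, and we shift $\lambda_i$ down until it does. This preserves all these properties. We number the providers so that the slopes of the $\lambda_i$ are nonincreasing.

**Step 2: only neighbors matter.** Let $N_i=\min(\lambda_{i-1},\lambda_{i+1})$, omitting indices outside $\{1,\dots,n\}$. We claim that
$$\lambda_i(t)=P(t)\ \text{ or }\ \lambda_i(t)<N_i(t)\quad\Longrightarrow\quad N_i(t)=\min_{j\ne i}\lambda_j(t).\tag{2}$$
For $i<n$, choose $z$ with $\lambda_{i+1}(z)=P(z)$. If $t\le z$, the order of the slopes gives $\lambda_{i+1}(t)\le\lambda_j(t)$ for all $j>i$. If $t>z$, it gives $\lambda_{i+1}(t)\le\lambda_i(t)$, and the premise of (2) forces $\lambda_{i+1}(t)=\lambda_i(t)=P(t)$. Either way, $\lambda_{i+1}(t)=\min_{j>i}\lambda_j(t)$. The argument for $i-1$ is symmetric, which proves (2).

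**Step 3: prices.** We choose a set $E$ of *anchors* such that all neighbors of a non-anchor are anchors, and every anchor has a non-anchor neighbor. The even indices always work. For $n=4$ we take $E=\{2,3\}$ instead. An anchor $i$ posts $\lambda_i$, and a non-anchor $i$ posts $N_i$. For $n\le4$, every non-anchor has only one neighbor, so all prices are linear.

The market price is $p=\min_{e\in E}\lambda_e\ge P$. An anchor quotes $P\le p$ to his own users. By (2), a non-anchor $i$ quotes $\min_{j\ne i}\lambda_j\le p$ to his own users. Thus $\sigma$ is utility-maximizing.

Each anchor's line is offered by two providers, so $p_{-i}=p$ for every $i$. By (1), any deviation of $i$ earns at most $\int(p-\lambda_i)^+dF$. His current profit is $\int(p-\lambda_i)\sigma_i\,dF$.

These two amounts are equal. On his users, $p\ge P=\lambda_i$. If $p(t)>\lambda_i(t)$, then $i$ is not an anchor and $\lambda_i(t)<N_i(t)$. By (2), $\lambda_i$ is then the unique lowest line at $t$, so $\sigma_i(t)=1$. ∎

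### 4.3 Non-existence with Five Providers

A fifth provider can find himself alone on a middle piece. In the following market, if he leaves a certain group of users to his neighbor, the neighbor's marginal cost rises enough to make that group worth taking. If he takes the group, it is no longer worth having.

**Theorem 6.** *There is a market with five providers, smooth convex costs and a positive continuous density that has no BNE.*

*Proof.* Adding one line to all unit costs and all prices changes no profit. We may therefore work on $[0,11]$ with
$$g_1=3t-8,\quad g_2=2t-7+\epsilon(t-2)^2-\epsilon^3,\quad g_3=0,\quad g_4=7-t,\quad g_5=17-2t,$$
since adding $3t+9$ makes these costs positive and strictly increasing. Let
$$\nu=\delta_0+\delta_2+\delta_9+\delta_{11}+\epsilon\,\delta_6+\epsilon^2(\delta_4+\delta_5),$$
where $\delta_t$ is a unit atom at $t$. Let $F_k$ be distributions with positive continuous densities that converge weakly to the normalization of $\nu$.

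Fix a sufficiently small $\epsilon>0$ and suppose that a BNE exists for infinitely many $k$. In Steps 1–3, $k$ is large, and implicit constants depend on neither $\epsilon$ nor $k$.

We have $\tau_j=g_j$ for $j\ne2$, and every tangent of $g_2$ is within $O(\epsilon)$ of $2t-7$. So the slopes of the tangents decrease strictly with the index. The tangents of providers 1 and 2 cross at $1+O(\epsilon)$, those of 4 and 5 cross at $10$, and every other pair crosses inside $J=(2.5,\,8.75)$.

**Step 1: all providers are active.** There are fixed small intervals $U_1,\dots,U_5$ around $0,2,5,9,11$ such that, on $U_j$, every tangent of every other provider exceeds $g_j+\frac12$. We take $U_j$ disjoint from $J$ for $j\neq3$.

If $j$ serves nobody in $U_j$, then $p\ge g_j+\frac12$ there by Lemma 2(c). Lemma 2(a) and the convexity of $g_j$ then give
$$\pi_j\ge F_k(U_j)/2.\tag{3}$$
Hence nobody is inactive. For $j\ne3$, the bound in (3) is at least $1/10$.

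**Step 2: shared pieces.** By Lemma 2(c), each type on a piece goes to the provider on that piece whose tangent is lowest. So each provider serves an interval, and indices increase from left to right within a piece.

If $i,j$ are adjacent within a piece, they meet where $\tau_i=\tau_j$. As in Theorem 4, their common line is a convex combination of $\tau_i$ and $\tau_j$. In particular,
$$p\le\max(\tau_i,\tau_j)\quad\text{on }[0,11].\tag{4}$$
By Step 1 and Lemma 2(b), the two leftmost providers share a piece, and so do the two rightmost. The first and last lines thus have bounded coefficients. By concavity of $p$, so do all five lines.

**Step 3: the order is $1,2,3,4,5$.** Let $i<j$ be the leftmost pair and $l<m$ the rightmost pair. Suppose $(i,j)\ne(1,2)$. Then $i$ alone serves $[0,2.5]$. Pick $c\in\{1,2\}\setminus\{i\}$. By (3), $\pi_c\ge1/10$. Users in $J$ contribute only $O(\epsilon)$ to any profit, so $c$ serves users in $[8.75,11]$. There are two cases.

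- If $(l,m)=(4,5)$, then (4) gives $p<0<\tau_c$ on $[8.75,11]$. This contradicts Lemma 2(c).
- Otherwise $m$ alone serves $[8.75,11]$, so $m=c$ and $(l,m)=(1,2)$. These two providers meet near type 1, although $i$ alone serves $[0,2.5]$.

Hence $(i,j)=(1,2)$. If $(l,m)\ne(4,5)$, the same argument shows that a provider $c\in\{4,5\}\setminus\{m\}$ serves users in $[0,2.5]$. But there $p<0<\tau_c$ by (4). So $(l,m)=(4,5)$.

Thus $\rho_1=\rho_2$ is a convex combination of $\tau_1$ and $\tau_2$, and $\rho_4=\rho_5$ is one of $g_4$ and $g_5$. In particular, $\rho_2\ge\tau_2$ and $\rho_4\ge g_4$ on $J$. Provider 3 serves only types in $J$, because $p<0$ elsewhere.

**Step 4: passing to the limit.** Along a subsequence, the five lines converge and the measures $\sigma_j\,dF_k$ converge weakly. Profits and $\tau_2$ converge too. We keep our notation for the limits and measure profits using $\nu$.

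The order of the providers persists weakly. Providers $1,2,4,5$ serve all of the atoms $0,2,9,11$, respectively.

In the limit, no provider $j$ gains by taking a run of consecutive atoms, with arbitrary fractions of its end atoms, at the chord of $p_{-j}$ between those atoms. (For a single atom, the price is the value of $p_{-j}$ there.) Indeed, each $F_k$ is continuous and slopes are bounded, so such a deviation is a limit of deviations from Lemma 2(a).

Provider 3 faces $q=\min(\rho_2,\rho_4)$, where $q(6)\ge1$, $q(5)\ge2$ and $r:=q(4)>0$. His price equals $q$ at the lowest and the highest atom he serves, as otherwise the chord of $q$ would earn more. Atom 6 alone would earn him at least $\epsilon$, while atoms 4 and 5 yield $O(\epsilon^2)$. So he serves part of atom 6, and $p(6)=q(6)$.

Provider 4 therefore serves atom 9, less than all of atom 6, and nothing else. He could take both atoms entirely at prices no lower than $p$, so $p(6)\le g_4(6)=1$. Since $\rho_2(6)\ge\tau_2(6)>1$, we get $\rho_4(6)=1$, and hence $\rho_4=g_4$. So $q(6)=1$ and $q(5)=2$.

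Provider 3 can thus earn
$$A=\epsilon+2\epsilon^2\ \text{ from }\{5,6\},\qquad B=\epsilon+\epsilon^2\Big(r+\frac{r+1}2\Big)\ \text{ from }\{4,5,6\}.$$
The difference $B-A$ has the sign of $r-1$. A direct computation also gives
$$\tau_2(4)=1-\epsilon^3+\epsilon(x_2-2)(6-x_2).\tag{5}$$

**Step 5: the contradiction.** Suppose provider 3 serves none of atom 4. Since $p\le g_4$, he earns at most $A$, so $r\le1$. By the order of the providers, provider 2 serves all of atom 4, so $2+\epsilon^2\le x_2\le3$. Then (5) gives $\rho_2(4)\ge\tau_2(4)>1$. As $\rho_4(4)=3$, we get $r>1$, a contradiction.

Suppose instead that provider 3 serves part of atom 4. His prices at $4,5,6$ are then $r,\frac{r+1}2,1$, so he earns at most $B$. Hence $p(4)=r\ge1$. Provider 2 now serves only atom 2, and (5) gives $\tau_2(4)<1\le p(4)$. He therefore gains by adding a small fraction of atom 4, again a contradiction. ∎

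## 5 Welfare Analysis

DS show that a duopoly equilibrium is at least as good as giving all users to the provider who serves the whole market most cheaply. We show that it is in fact optimal among all user profiles. With four providers, even their weaker comparison fails.

**Theorem 7.**

1. *If $n\le3$, every BNE is efficient.*
2. *For every $n\ge4$, some market with linear costs has a BNE whose total cost exceeds $\min_ig_i(\mu)$.*
3. *For every $n\ge5$, some market with linear costs has no efficient BNE.*

*Proof.* (1) By Theorem 3, $(p,\sigma)$ is competitive. For any profile $\hat\sigma$, summing the providers' optimality conditions gives
$$\int p\,dF-\sum_iC_i(\hat\sigma_i)\le\int p\,dF-\sum_iC_i(\sigma_i).$$

(2) Let types be uniform on $[0,1]$, with $g_1=g_2=3t$, $g_3=2t$, and $g_j=1+t$ for $j\ge4$. Providers 1 and 2 post $3t$, and all others post $1+t$. Provider 1 serves $[0,\frac12]$ and provider 3 serves the rest.

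Each provider other than 3 faces a rival who posts his own cost line, so he cannot earn more than zero. Provider 3 earns $\frac18$, and copying a rival's line earns at most $\frac18$. Any other line that wins users wins an interval $[u,v]$, with margin at most $u$ at $u$ and at most $1-v$ at $v$. It earns at most $(v-u)(1-(v-u))/2\le\frac18$. So this is a BNE. Its total cost is $\frac98>1=g_3(\mu)$.

(3) On $[0,n]$, let $g_k(t)=(n+1-k)t+k(k-1)/2$, and let the density be proportional to $\sum_{k=1}^{n-1}|t-k|^{-1/2}$. Since $g_k-g_{k+1}=t-k$, efficiency requires that provider $k$ serve $[k-1,k]$.

Consider an efficient BNE and $k<n$. Lemma 2(c) gives $p(k)\ge g_k(k)$. If this inequality were strict, provider $k$ could extend his interval to $k+\delta$ by Lemma 2(a). He would lose $O(\delta)$ on his old users and gain order $\sqrt\delta$ on the new ones. Hence $p(k)=g_k(k)=g_{k+1}(k)$.

It follows that $\rho_k=g_k$ for $k=2,3,4$. So provider 3 earns zero, and his piece is exactly $[2,3]$. All his rivals are active elsewhere, so none of them posts his line. Thus $p_{-3}>g_3$ on $(2,3)$, and a chord over an interior interval gives him a positive profit. This is a contradiction. ∎

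Efficiency also settles existence under the tie-breaking rule of DS.

**Corollary 1.** *Let $n=2$ and let costs be continuously differentiable and strictly convex. There is no BNE with a cutoff profile if and only if, for some labeling, one line is tangent to $g_i$ at $x$ and to $g_j$ at $y$, where $x<\mu<y$ and*
$$L(s)<x\quad\text{for the type }s\text{ with }F(s)=\frac{y-\mu}{y-x}.$$

*Proof.* Suppose such a line $\tau$ exists. Some convex combination $\sigma_i$ of $1_{[0,s]}$ and the constant $F(s)$ has mean $x$. Its mass is $F(s)$, so its complement has mean $y$. This profile costs $\tau(\mu)$, which is minimal by (1).

By strict convexity, in every efficient profile the active providers have the respective means $x$ and $y$. Both must then be active, and $m_i=F(s)$. A cutoff profile with these properties would have $x=L(s)$. So no cutoff profile is efficient, and Theorem 7(1) excludes a cutoff BNE.

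Conversely, suppose there is no cutoff BNE. The BNE given by Theorem 5 is then of type (C). If both means were $\mu$, giving all users to one provider would yield a BNE of type (A). So $x_i<\mu<x_j$ for some labeling. Since $\sigma_i$ is not a tail, Lemma 1 gives $L(s)<x_i$. ∎

## 6 Numerical Example

We revisit the example of DS, with uniform types on $[0,1]$, $g_1(x)=\frac1{80}+x^2$ and $g_2(x)=\frac15+\frac{x^2}4$. Here $\Delta=0$ and $h(s)=\frac15+\frac{(1+s)^2}{16}$.

DS illustrate their guarantee with the line $0.215+0.5309t$. It guarantees less than $0.028$, since the response with cutoff $0.12$ is individually rational. Theorem 2 gives the line $\frac{79}{320}+\frac3{16}t-\epsilon$, whose guarantee approaches $\frac5{64}\approx0.078$. For arbitrary prices,
$$\Phi(s)=\frac1{16}\Big(4s+s^2-\frac{11}3s^3\Big),$$
so Theorem 1 gives $V\approx0.127$, at $s=(1+\sqrt{45})/11$.

If both providers are innovative, case (B) of Theorem 4 with provider 1 serving the low types reduces to $9s^2-2s-2=0$. The cutoff is $s=(1+\sqrt{19})/9\approx0.595$, in agreement with the numerical value in DS. The equilibrium prices are the lines through $(s,\frac1{80}+\frac34s^2)$ with slope in $[\frac{1+s}4,\,s]$. By (1), every other user profile costs strictly more, so by Theorem 7 there are no other BNEs.

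Finally, keep uniform types and let $g_{1,2}(x)=x+\frac12(x-\frac12\pm a)^2$ with $0<a<\frac14$. The line $t$ is tangent to the two costs at $\frac12\mp a$, and $L(\frac12)=\frac14<\frac12-a$. By Corollary 1, no cutoff BNE exists, however small the cost difference is.

## 7 Conclusion

We have determined how much variance-based pricing can guarantee against a constant-price rival, and we have given a bound for linear prices that is tight in the worst case. When all providers use linear prices and ties may be split, every pure equilibrium is efficient for up to three providers. With smooth convex costs, an efficient one exists for up to four. Neither statement extends further, but a second linear tariff restores the existence result for any number of providers. Open problems include a closed form for the best linear guarantee in each market, and the welfare of mixed equilibria where pure ones do not exist.
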